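\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large\bf Equality of the classical and Gini betas characterizes normality in $k$-factor markets with at least $k+2$ assets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent
\textbf{Abstract.}
The classical and Gini betas coincide when returns are jointly normal. We study the converse. For two independent non-degenerate risks with finite variances, equality of the betas along one sequence of portfolios tending to one of the risks forces both risks to be normal. Consequently, in a linear market with finite variances, $k$ arbitrarily distributed factors, independent non-degenerate idiosyncratic risks, and at least $k+2$ assets, the betas agree in all long-short portfolios if and only if the returns are jointly normal. With one factor, two assets are not enough: we construct a non-elliptical market of this kind in which the betas always agree. Finally, when the betas of two independent risks with unit variances differ by at most $\delta$ in all portfolios of unit variance, the largest possible Kolmogorov distance of either risk from the normal family is of exact order $(\log(1/\delta))^{-1/2}$.

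\section{Introduction}

The capital asset pricing model (CAPM) measures the contribution of a risk $W$ to a portfolio $S$ by the classical beta
\[
\beta[W,S]=\frac{\Cov[W,S]}{\Var[S]}.
\]
The weighted insurance pricing model of Furman and Zitikis (2017), designed for skewed and heavy-tailed risks, uses covariances with $w\circ F_S(S)$ instead, where $F_S$ is the distribution function of $S$ and $w$ is a weight. The basic choice $w(t)=t$, to which this paper is devoted, gives the Gini beta
\[
\beta_G[W,S]=\frac{\Cov[W,F_S(S)]}{\Cov[S,F_S(S)]}
\]
of Shalit and Yitzhaki (1984). When $S$ has atoms, we use mid-ranks, that is, $F_S(s)=\PP(S<s)+\PP(S=s)/2$.

Gribkova and Zitikis (2017) developed inference for the difference $\Delta=\beta_G-\beta$ and its weighted versions, in order to decide when the new model can be replaced by the CAPM. We ask what their null hypothesis says about the market. It holds for jointly normal risks, whose regressions are linear. Can a market built from non-normal factors and idiosyncratic risks also have $\Delta=0$ in every portfolio? And how close to normal must the risks be when $\Delta$ is merely small?

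The classical regression characterizations of normality (e.g., Kagan et al., 1973) do not answer these questions, because they use the entire regression function, whereas $\Delta$ supplies one number per risk and portfolio. The closest result known to us is due to Braverman (1985). If three variables are independent and identically distributed, and the first absolute moment of their linear combinations is proportional to the Euclidean norm of the coefficients, then they are normal. Applied to symmetrized risks, this settles the case of three or more i.i.d.\ risks. For two variables Braverman's theorem is false (see Braverman, 1993), and another characterization by first absolute moments, proposed by Braverman et al.\ (1995), has recently been disproved (arXiv:2612.20988). Yet it is a result for two variables with different laws that opens the way to dependent markets. We prove one by using a special feature of the Gini beta: it involves only symmetrized risks, whose characteristic functions are non-negative.

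Section \ref{results} states and discusses four theorems, Section \ref{proofs} proves them, and Section \ref{summary} concludes. Throughout, $\xi$ is a standard normal variable with density $\gamma$ and distribution function $\Phi$, primes on random variables indicate independent copies, and $\varphi_W$ is the characteristic function of $W$. The positive constants $c$ and $C$ need not be the same at each appearance.

\section{Main results}
\label{results}

We begin with two risks, of which we require only finite means.

\begin{theorem}
\label{thm-pair}
Let $X$ and $Y$ be independent and non-degenerate, with finite means. If there are $\kappa>0$ and positive numbers $r_n\to0$ such that
\begin{equation}
\label{hyp}
\beta_G[Y,X+r_nY]=\frac{\kappa r_n}{1+\kappa r_n^2}\quad\text{for all } n,
\end{equation}
then $X$ and $Y$ are normal. In particular, this is so when the variances are finite and $\Delta[Y,X+r_nY]=0$ for all $n$.
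\end{theorem}

The last statement is the case $\kappa=\Var[Y]/\Var[X]$. Thus, unless both risks are normal, the two betas disagree on \emph{every} sufficiently small share of an independent line of business added to an existing one. Allowing any $\kappa$ shows that no substitute for the variances restores the CAPM formula, even for heavy-tailed risks.

We now turn to dependent risks. A \emph{$k$-factor market} with $d$ assets is a vector
\begin{equation}
\label{market}
\mathbf X=B\mathbf Z+\boldsymbol\varepsilon ,
\end{equation}
where $B$ is a $d\times k$ matrix, the variables $\varepsilon_1,\dots,\varepsilon_d$ are non-degenerate, and $\mathbf Z,\varepsilon_1,\dots,\varepsilon_d$ are independent with finite second moments. The joint law of the $k$ coordinates of $\mathbf Z$ is otherwise arbitrary. We say that \emph{the betas agree} if
\[
\Delta[X_i,\mathbf a^\top\mathbf X]=0\quad\text{for all } i \text{ and all } \mathbf a\in\mathbb R^d\setminus\{0\}.
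\]

\begin{theorem}
\label{thm-market}
Let $k\ge0$ and $d\ge k+2$. The betas agree in market \eqref{market} if and only if $\mathbf X$ is jointly normal.
\end{theorem}

Hence three assets suffice in the single-index model, and five in a three-factor model. Some condition on $d$ is needed. When $d\le k$, we can take $B\mathbf Z$ spherically symmetric and non-normal, and $\boldsymbol\varepsilon$ standard normal. Then $\mathbf X$ is spherical and non-normal, and the betas agree. The borderline case $d=k+1$ is more delicate, and the next theorem resolves it for the single-index model.

\begin{theorem}
\label{thm-example}
There are independent symmetric variables $Z_1,Z_2,Z_3$, with bounded densities and finite moments of all orders, such that the betas agree in the one-factor market $\mathbf X=(Z_1-Z_3,\,Z_2-Z_3)$, although $\mathbf X$ is not normal, nor even elliptical.
\end{theorem}

Data can show only that $\Delta$ is small, and Gribkova and Zitikis (2017) stress that what matters is whether it is practically significant. We therefore need a quantitative version of Theorem \ref{thm-pair}. Let $\mathcal C_\delta$ be the class of independent pairs $(X,Y)$ with unit variances such that
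\[
|\Delta[X,S_\theta]|+|\Delta[Y,S_\theta]|\le\delta\quad\text{for all }\theta\in(0,\pi/2),
\]
where $S_\theta=X\cos\theta+Y\sin\theta$. We measure non-normality by
\[
\mathrm{dist}(Y)=\inf_{\mu\in\mathbb R,\,\sigma>0}\ \sup_x\big|\PP(Y\le x)-\Phi((x-\mu)/\sigma)\big| .
\]

\begin{theorem}
\label{thm-stable}
There are absolute constants $c,C>0$ such that, for all $\delta\in(0,1/2]$,
\[
\frac{c}{\sqrt{\log(1/\delta)}}\le\sup_{(X,Y)\in\mathcal C_\delta}\mathrm{dist}(Y)\le\frac{C}{\sqrt{\log(1/\delta)}} .
\]
\end{theorem}

The upper bound needs no densities and no higher moments. The lower bound comes from a risk with skewness of order $\kappa$ for which $\delta\le Ce^{-c/\kappa^2}$. A negligible difference between the betas is therefore compatible with appreciable skewness.

Several ideas in the proofs have precedents. Theorem \ref{thm-pair} is a kind of uncertainty principle, and our use of Mellin transforms is close in spirit to Hedenmalm's (2012) treatment of Beurling's theorem. Theorem \ref{thm-example} is proved by removing a positive deficit with ever faster oscillations, as in Nash (1954), with an inner iteration as in K\"all\'en (1978). The rate in Theorem \ref{thm-stable} is the one found by Sapogov (1951) for the stability of Cram\'er's theorem, and shown to be sharp there by Maloshevskii (1968). We borrow Sapogov's truncation, but his theorem would give our rate only if $Y-Y'$ were known to be within a power of $\delta$ of a normal law.

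\section{Proofs}
\label{proofs}

Since $F_S(s)=\frac12+\frac12\E[\sign(s-S')]$, we have
\begin{equation}
\label{gini}
\beta_G[W,S]=\frac{\E[(W-W')\sign(S-S')]}{\E|S-S'|}.
\end{equation}
The numerator is the average of the one-sided derivatives at $r=0$ of the convex function $r\mapsto\E|S-S'+r(W-W')|$. Thus $\beta_G$ is the logarithmic derivative of the Gini mean difference $\E|S-S'|$, just as $\beta$ is that of the standard deviation. In particular, the betas agree whenever these two measures of spread are proportional over all portfolios. We repeatedly use Cram\'er's (1936) theorem that independent summands of a normal variable are normal.

\subsection{Proof of Theorem \ref{thm-pair}}

\subsubsection{Two Mellin transforms}
\label{mellin}

Let $U=X-X'$, $V=Y-Y'$, and $D(r)=\E|U+rV|$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\dd t$ gives
\begin{equation}
\label{levy}
D(r)-D(0)=\frac2\pi\int_0^\infty\varphi_U(t)\big(1-\varphi_V(rt)\big)\frac{\dd t}{t^2}
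=\int_0^\infty(1-\cos rv)\,\nu(\dd v).
\end{equation}
Here $\nu$ is the image of $\frac2\pi\varphi_U(t)t^{-2}\dd t\,\PP(|V|\in\dd y)$, $t,y>0$, under the map $(t,y)\mapsto ty$. Since $\varphi_U=|\varphi_X|^2$, the measure $\nu$ is \emph{non-negative}. We write $\nu_0$ for this measure when $U$ and $V$ are standard normal.

For $\re s>0$ define, whenever the integrals converge at infinity,
\[
a_V(s)=\frac{\E|V|^s}{\pi^{-1/2}2^{s/2}\Gamma(\frac{s+1}2)},\qquad
b_V(s)=\frac{\int_0^\infty t^{s-2}\varphi_V(t)\dd t}{2^{(s-3)/2}\Gamma(\frac{s-1}2)},
\]
and similarly for $U$. The denominators are the values of the numerators for $\xi$. The integral over $(0,1)$ is understood as $(s-1)^{-1}+\int_0^1t^{s-2}(\varphi_V(t)-1)\dd t$, which is legitimate because $1-\varphi_V(t)\le t\E|V|$. The poles at $s=1$ cancel, and $b_V(1)=1$.

When $0<\re s<1$, the numerator of $b_V$ equals
\[
\int_0^\infty t^{s-2}(\varphi_V(t)-1)\dd t=\E|V|^{1-s}\int_0^\infty t^{s-2}(\cos t-1)\dd t,
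\]
and so
\begin{equation}
\label{reflect}
b_V(s)=a_V(1-s),\qquad 0<\re s<1 .
\end{equation}
When $\re s>1$ and the integral on the left below converges absolutely, Fubini's theorem gives
\begin{equation}
\label{product}
\int v^s\nu(\dd v)=a_V(s)b_U(s)m(s),
\end{equation}
where $m(s)=\int v^s\nu_0(\dd v)=\pi^{-3/2}2^{s-1/2}\Gamma(\frac{s+1}2)\Gamma(\frac{s-1}2)$.

\subsubsection{From a sequence of portfolios to all portfolios}

Rescaling $Y$, and then both risks, we may assume that $\kappa=1$ and $\E|U|=\E|\xi|$. We show that $D$ equals $D_0(r)=\E|\xi|\sqrt{1+r^2}$.

By convexity, \eqref{gini} and \eqref{hyp}, we have $D(r_n)-D(0)=O(r_n^2)$. Fatou's lemma in \eqref{levy} then gives $\int v^2\dd\nu<\infty$.

Suppose that $\int v^{2j}\dd\nu<\infty$ for $1\le j\le l$. Then $D$ is of class $C^{2l}$, and \eqref{hyp} says that $(D/D_0)'$ vanishes at every $r_n$. By Taylor's theorem, $D(r)=D_0(r)+o(r^{2l})$. Using \eqref{hyp} again, we obtain
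\[
\int v\sin(r_nv)\,\nu(\dd v)=D'(r_n)=\frac{r_nD(r_n)}{1+r_n^2}=D_0'(r_n)+o(r_n^{2l+1}).
\]
Hence $D'(r_n)$ differs from the Taylor polynomial of $D'$ of degree $2l-1$ by $O(r_n^{2l+1})$. The corresponding Taylor remainder of the sine has constant sign on $(0,\infty)$, so Fatou's lemma yields $\int v^{2l+2}\dd\nu<\infty$.

By induction, $D$ and $D_0$ have the same Taylor series at zero. It converges for $|r|<1$, and thus $\int v^2\cosh(rv)\,\nu(\dd v)<\infty$ for such $r$. Therefore $D$ is analytic on the real line, $D=D_0$, and $\nu=\nu_0$. By homogeneity we also have $\E|V+rU|=D_0(r)$, so the roles of $U$ and $V$ can now be interchanged.

\subsubsection{An entire function without zeros}

By \eqref{product}, the four functions $a_U,a_V,b_U,b_V$ are analytic for $\re s>0$ and satisfy
\[
a_Vb_U=a_Ub_V=1 .
\]
By \eqref{reflect}, the functions $a_V(s)$, $\re s>0$, and $b_V(1-s)$, $\re s<1$, are restrictions of one entire function $g$. It has no zeros, and $g(0)=1$.

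For real $\sigma\ge2$, the numerators of the four functions at $\sigma$ are at least $c^\sigma$, because $U$ and $V$ are non-degenerate and their characteristic functions are positive near zero. By \eqref{product} they are then at most $\exp(C\sigma\log\sigma)$. Being Mellin transforms of non-negative measures, they obey the same bound on the line $\re s=\sigma$. In the strip $1/2\le\re s\le2$ they are bounded apart from the pole at $1$. Since $1/\Gamma$ has order one, $g$ has order at most one.

Hadamard's factorization theorem now gives $g(s)=\varsigma^s$ for some $\varsigma>0$. The symmetric variable $V$ thus has the moments of $\varsigma\xi$ and is normal. By Cram\'er's theorem $Y$ is normal, and likewise $X$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-market}}

For normal $\mathbf X$ the two measures of spread are proportional, and so the betas agree. Conversely, suppose that they agree. By linearity, $\Delta[W,S]=0$ for all portfolios $W$ and $S\ne0$. By Theorem \ref{thm-pair}, any two independent non-zero portfolios are normal.

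Since $d-1>k$, there is $\mathbf u\ne0$ with $u_d=0$ and $\mathbf u^\top B=0$. The portfolio $S=\mathbf u^\top\mathbf X=\mathbf u^\top\boldsymbol\varepsilon$ is independent of $X_d$, and hence normal. By Cram\'er's theorem, $\varepsilon_i$ is normal for every $i\in I=\{i:u_i\ne0\}$.

Take any $\mathbf a$ and write $\mathbf a^\top\mathbf X=\lambda S+W$ with $\Cov[W,S]=0$. The portfolio $W$ is the sum of $\sum_{i\in I}(a_i-\lambda u_i)\varepsilon_i$ and a variable independent of $(\varepsilon_i)_{i\in I}$. The first summand is jointly normal with $S$ and uncorrelated with it. Therefore $W$ is independent of $S$, and so it is zero or normal. It follows that every $\mathbf a^\top\mathbf X$ is normal. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-example}}

The portfolios are the sums $\sum a_jZ_j$ with $\mathbf a$ in the plane $\Pi=\{a_1+a_2+a_3=0\}$. If $Z_j$ has the real characteristic function $\chi_j$, then their Gini mean difference is
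\[
D(\mathbf a)=\frac2\pi\int_0^\infty\Big(1-\prod_{j=1}^3\chi_j(a_jt)^2\Big)\frac{\dd t}{t^2}.
\]
Our three variables will have equal variances. It thus suffices to make the \emph{deficit} $H(\mathbf a)=D(\mathbf a)-2|\mathbf a|/\sqrt\pi$ vanish, as it does for standard normal variables.

Parametrize the unit circle of $\Pi$ by $a_j=\sqrt{2/3}\cos(\theta-2\pi j/3)$ and identify opposite points. The zeros of $\sin6\theta$ divide the circle into six open \emph{arcs}. After a permutation of the coordinates, any given arc consists of the directions of $(1,x,-1-x)$, $0<x<1$, and we write $H(x)$ for the deficit at this vector.

Fix $N=10^5$ and $K=N+1$. Constants in this subsection may depend on $N$, but not on the large parameters $R$ and $\lambda$. We first create a small positive deficit and then remove it arc by arc.

\subsubsection{The starting point}

\begin{lemma}
\label{lem-start}
For every large $R$ there is an even probability density $p$ whose characteristic function $\chi$ vanishes outside $[-R,R]$ and tends to $e^{-t^2/2}$ in the Schwartz space as $R\to\infty$, and for which the choice $\chi_1=\chi_2=\chi_3=\chi$ gives, on each arc,
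\[
H(x)=R^{-N}\big(x(1-x)\big)^Ne^{f(x)},\qquad\|f\|_{C^K[0,1]}\le C .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H[p]$ be the deficit as a function of $\theta$. The map $\mathcal H$ is a continuous polynomial from the even Schwartz functions with integral one to the space $\mathcal F$ of smooth, even, $\pi/3$-periodic functions, and $\mathcal H[\gamma]=0$.

Its derivative $\mathcal H'$ at $\gamma$ sends $\gamma^{(2l)}$, $l\ge1$, to a non-zero multiple of $\sum_ja_j^{2l}$. This sum is constant for $l=1$, and is a polynomial of degree exactly $i$ in $\cos6\theta$ for $l=3i$. Hence $\mathcal H'$ has dense range in $\mathcal F$. The range remains dense if we use only the directions $\gamma e$, where $e$ is an even Schwartz function with compactly supported Fourier transform and $\int\gamma e=0$, because these directions are dense among the even Schwartz functions with integral zero.

Let $J:\mathcal F\to\mathbb R^N$ list the derivatives of even order less than $N$ at $0$ and $\pi/6$. By symmetry, $Jh=0$ means that $h/\sin^N6\theta$ is smooth. Choose $e_1,\dots,e_N$ as above so that the vectors $J\mathcal H'[\gamma e_i]$ form a basis. Next approximate $\sin^N6\theta$ by a function $\mathcal H'[\gamma e]$, and correct $e$ by a small combination of $e_1,\dots,e_N$. This yields $e_0$ such that $J\mathcal H'[\gamma e_0]=0$ and $\mathcal H'[\gamma e_0]/\sin^N6\theta\ge1/2$.

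Let $\gamma_R$ be the square of the function obtained from $\sqrt\gamma$ by a smooth even cut-off of its Fourier transform to $[-R/4,R/4]$. Then $\gamma_R-\gamma$ tends to zero in the Schwartz space faster than any power of $1/R$. With $\tau=R^{-N}$, let $p$ be the normalized version of
\[
\gamma_R\Big(1+\tau e_0+\sum_{i=1}^Nc_ie_i\Big).
\]
The inverse function theorem provides $c_i=O(\tau^2)$ with $J\mathcal H[p]=0$. For large $R$, the function $p$ is a density and its Fourier transform has the required support. Moreover, $\mathcal H[p]/\tau\to\mathcal H'[\gamma e_0]$ in $C^\infty$, and the convergence persists after division by $\sin^N6\theta$. The lemma follows.
\end{proof}

\subsubsection{One correction}

\begin{lemma}
\label{lem-step}
Let $R$ be large, $\lambda\ge R$, $\rho=\lambda^{-1/2}$ and $T=\lambda^3$. Suppose that $\chi_1,\chi_2,\chi_3$ vanish outside $[-\rho T/10,\rho T/10]$, and that on one arc
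\[
0<H\le\lambda^{-24}\ \text{ on }(0,1),\qquad
|(\log H)^{(i)}|\le\lambda^i\ \text{ on }[\rho/2,1-\rho/2],\quad 1\le i\le K.
\]
Then there are even measures $\mu_j$ of total variation at most $C/\lambda$, with $\chi*\mu_j$ supported in $\{\rho T/2\le|t|\le4T\}$, that have the following property. Replacing each $\chi_j$ by $\chi_j+\chi*\mu_j$ changes the function $\prod_j\chi_j(t_j)$ on $\Pi$ only in the directions of that arc, and multiplies $H$ on that arc by a function $Q$ such that
\[
0<Q\le1+C/\lambda,\qquad Q\le5\lambda^{-N}\ \text{ on }[2\rho,1-2\rho],
\]
and $|(\log Q)^{(i)}|\le C\lambda^{2i}$ for $1\le i\le K$.
\end{lemma}

\begin{proof}
For a function $b$ supported in $[\rho,1-\rho]$, to be chosen below, let $\mu_1$ have mass $\lambda^{-1}$ at each of $\pm T$, and let
\[
\mu_2(\dd t)=\frac{\alpha\,b(|t|/T)}{\int\chi}\,\dd t,\qquad
\mu_3(\dd t)=\frac{\lambda^{-4}\,\mathbf 1\{T+\rho T/2\le|t|\le3T\}}{\int\chi}\,\dd t .
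\]
Here $\alpha$ is determined by $\frac2\pi\alpha^2\lambda^{-10}\int\chi(s)^2(T+s)^{-2}\dd s=1$, so that $\alpha\le C\lambda^8$.

The new pieces $\chi*\mu_2$, $\chi*\mu_1$ and $\chi*\mu_3$ vanish unless $|t|$ lies in, respectively,
\[
[\rho T-R,\,T-\rho T+R],\qquad[T-R,\,T+R],\qquad[T+\rho T/2-R,\,3T+R].
\]
These intervals are more than $\rho T/5$ away from each other and from zero. Hence, when $t_1+t_2+t_3=0$, every product involving both old and new pieces vanishes. The product of the three new pieces can be non-zero only if $|t_2|<|t_1|<|t_3|$, that is, in the directions of our arc, and then the third piece equals $\lambda^{-4}$. Consequently, $H(x)$ decreases by exactly $\mathcal B[(\mathcal Ab)^2](x)$, where
\[
\mathcal Ah(x)=\frac{\int\chi(s)h(x-s/T)\dd s}{\int\chi(s)\dd s},\qquad
\mathcal Bh(x)=\frac{\int\chi(s)^2(T+s)^{-2}h(x+xs/T)\dd s}{\int\chi(s)^2(T+s)^{-2}\dd s}.
\]

Let $\|h\|_j=\max_{i\le j}\lambda^{-i}\sup|h^{(i)}|$. Both operators average over displacements of size $O(R/T)=O(\lambda^{-2})$, with weights of total mass one and bounded total variation. Consider
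\[
\widetilde{\mathcal A}h=H^{-1/2}\mathcal A(H^{1/2}h),\qquad\widetilde{\mathcal B}h=H^{-1}\mathcal B(Hh)
\]
on functions supported in $[3\rho/4,1-3\rho/4]$. By the bounds on $\log H$ and the mean value theorem, these operators are bounded in $\|\cdot\|_j$ for $j\le K$, and they differ from the identity $\mathcal I$ by $O(1/\lambda)$ as maps from $\|\cdot\|_j$ to $\|\cdot\|_{j-1}$.

Take a smooth function $0\le\omega\le1$ supported in $[\rho,1-\rho]$, equal to one on $[2\rho,1-2\rho]$, and with $|\omega^{(i)}|\le C\rho^{-i}$. Put $\zeta=\tanh(\frac12N\omega\log\lambda)$. Then $1-\zeta^2\ge\lambda^{-N}$ everywhere, and $1-\zeta^2\le4\lambda^{-N}$ where $\omega=1$. For $1\le i\le K$, the $i$th derivatives of $\zeta$ and $\log(1-\zeta^2)$ are at most $\lambda^i$ in absolute value.

We look for $b$ in the form $\zeta\sqrt{Hv}$ with $v$ close to one. With $h=\zeta\sqrt v$, the relative decrease of $H$ is $\zeta^2v+\mathcal R(v)$, where
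\[
\mathcal R(v)=(\widetilde{\mathcal B}-\mathcal I)\big[(\widetilde{\mathcal A}h)^2\big]+(\widetilde{\mathcal A}h-h)(\widetilde{\mathcal A}h+h).
\]
For $v,\tilde v\ge1/2$ that are bounded in $\|\cdot\|_K$, the operator bounds give
\[
\|\mathcal R(v)\|_K\le C,\quad\|\mathcal R(v)\|_{K-1}\le\frac C\lambda,\quad
\|\mathcal R(v)-\mathcal R(\tilde v)\|_{j-1}\le\frac C\lambda\|v-\tilde v\|_j\quad(1\le j\le K).
\]
Set $v_0=1$ and $v_{i+1}=1-\mathcal R(v_i)$ for $i<K$. By induction,
\[
\|v_i\|_K\le C,\qquad|v_i-1|\le C/\lambda,\qquad\|v_{i+1}-v_i\|_{K-1-i}\le C\lambda^{-1-i}.
\]
We choose $v=v_{K-1}$ and put $e=v_K-v_{K-1}$. Then $|e|\le C\lambda^{-K}$ and $|e^{(K)}|\le C\lambda^K$, so the Landau--Kolmogorov inequality gives $|e^{(i)}|\le C\lambda^{2i-K}$ for $i\le K$. The deficit is multiplied by
\[
Q=1-\zeta^2v-\mathcal R(v)=(1-\zeta^2)\Big(v+\frac e{1-\zeta^2}\Big).
\]
Since $K=N+1$, the $i$th derivative of $e/(1-\zeta^2)$ is $O(\lambda^{2i-1})$ for $0\le i\le K$, and all the bounds on $Q$ follow. Finally, $b\le2\lambda^{-12}$, so the total variation of $\mu_2$ is at most $C\alpha T\lambda^{-12}\le C/\lambda$. The same bound is immediate for $\mu_1$ and $\mu_3$.
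\end{proof}

\subsubsection{The iteration}

Start from Lemma \ref{lem-start}, let $\lambda_1=R$ and $\lambda_{n+1}=\lambda_n^3$, and apply Lemma \ref{lem-step} with $\lambda=\lambda_n$ at step $n$, visiting the six arcs cyclically. We check its hypotheses for large $R$.

The supports created before step $n$ lie in $[-4\lambda_n,4\lambda_n]$, and $4\lambda_n\le\lambda_n^{5/2}/10$. On the required interval,
\[
|(\log H)^{(i)}|\le C\lambda_n^{i/2}+C\sum_{l<n}\lambda_l^{2i}\le\lambda_n^i .
\]
When $n\le6$, we have $H\le CR^{-N}$. When $n>6$, the previous visit to the arc made $H\le C\lambda_{n-6}^{-N}$ except within $2\lambda_{n-6}^{-1/2}$ of the endpoints. Near the endpoints, the factor $(x(1-x))^N$ gives $H\le C\lambda_{n-6}^{-N/2}$. In all cases $H\le C\lambda_n^{-N/1458}\le\lambda_n^{-24}$. Thus the iteration never stops, and the deficit tends to zero.

Let $\bar\mu_j$ be the sum of all the measures used for coordinate $j$. Its total variation is at most $C\sum_n\lambda_n^{-1}\le1$. Hence $\chi_j=\chi+\chi*\bar\mu_j$ is the Fourier transform of
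\[
p(x)\Big(1+\int\cos(tx)\,\bar\mu_j(\dd t)\Big)\in[0,2p(x)].
\]
Since $\chi_j=\chi$ near zero, these are probability densities with equal variances. By dominated convergence their deficit is zero, and so the betas agree.

The joint characteristic function $\prod_j\chi_j(t_j)$ has unbounded support in $\Pi$, but bounded support on the line $t_1=0$, where it was never changed. It is therefore not a function of a positive definite quadratic form, and $\mathbf X$ is not elliptical. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-stable}}

Constants are now absolute. We may assume that $\delta$ is small, and we write $L=\log(1/\delta)$ and $s=\sigma+i\tau$.

Let $(X,Y)\in\mathcal C_\delta$. By \eqref{gini}, the derivative of $\log\E|U\cos\theta+V\sin\theta|$ is at most $\delta$ in absolute value almost everywhere. From now on we use only this fact. Multiplying both risks by the constant that makes $\E|U|=\E|\xi|$, we obtain $\E|V|=\E|\xi|+O(\delta)$ and
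\begin{equation}
\label{close}
\Big|\int(1-\cos rv)\,(\nu-\nu_0)(\dd v)\Big|\le C\delta(1+|r|),\qquad r\in\mathbb R .
\end{equation}
This bound, and everything deduced from it, also holds with $U$ and $V$ interchanged.

\subsubsection{Truncated transforms}

Let $h$ be an even $C^3$ function that vanishes at zero and is constant outside a compact set. Fourier inversion gives $h(v)=\int(1-\cos rv)k(r)\dd r$, where $k$ is the inverse transform of $h(\infty)-h$. Hence \eqref{close} implies
\begin{equation}
\label{test}
\Big|\int h\,\dd(\nu-\nu_0)\Big|\le C\delta\sum_{j=0}^3\int\big|(h-h(\infty))^{(j)}\big| .
\end{equation}
Since $\int_1^\infty e^{v/2}\nu_0(\dd v)<\infty$, a function $h$ that rises from $0$ to $1$ on $[2L-1,2L]$ yields
\begin{equation}
\label{tail}
\nu[2L,\infty)\le CL\delta .
\end{equation}

Let $\eta=\delta^{1/4}$, and choose $y_V$ and $t_U$ so that
\[
\PP(|V|>y_V)\le\eta\le\PP(|V|\ge y_V),\qquad\int_{t_U}^\infty\varphi_U(t)t^{-2}\dd t=\eta .
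\]
Because $\varphi_U(t)\ge1-0.8t$, we have $t_U\ge1$. We also have $t_Uy_V<2L$, since otherwise $\nu[2L,\infty)\ge2\eta^2/\pi$, contrary to \eqref{tail}. Integrating over $2L/|V|\le t\le1$ shows that $\nu[2L,\infty)\ge cL^{-1}\E[|V|;|V|>4L]$. Together with \eqref{tail} and the choice of $y_V$, this gives
\begin{equation}
\label{ui}
\E[|V|;|V|>y_V]\le CL\eta .
\end{equation}
It follows that $y_V\ge1/2$, and so $t_U,y_V\le4L$.

Let $\bar V=V\mathbf 1\{|V|\le y_V\}$. Define $\bar a_V$, $\bar b_U$ and $\bar\nu$ as in Section \ref{mellin}, with $\bar V$ in place of $V$ and $\varphi_U\mathbf 1_{[0,t_U]}$ in place of $\varphi_U$. The two functions are analytic for $\sigma>0$, and
\begin{equation}
\label{crude}
|\bar a_V(s)|+|\bar b_U(s)|\le L^Ce^{C|\tau|},\qquad1/8\le\sigma\le4 .
\end{equation}
The measure $\bar\nu\le\nu$ is carried by $(0,2L]$, and $\int\min(v^2,1)\,\dd(\nu-\bar\nu)\le CL\eta$ by \eqref{ui} and the choice of $t_U$.

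For $\sigma\ge4$ and $|s|\le L$, apply \eqref{test} to $|v|^s$ multiplied by a smooth cut-off that equals one on $[-2L,2L]$ and zero outside $[-4L,4L]$. Using the last bound and the exponential tail of $\nu_0$, we get
\[
\Big|\int v^s\bar\nu(\dd v)-m(s)\Big|\le\delta^{1/5}(4L)^\sigma .
\]
By Stirling's formula, $|m(s)|\ge|s|^\sigma e^{-C|s|}$. Thus, by \eqref{product},
\[
|\bar a_V(s)\bar b_U(s)-1|\le\delta^{1/5}(CL/|s|)^{|s|}\le\delta^{1/6},\qquad\sigma\ge4,\ |s|\le cL .
\]
For $1/4\le\sigma\le4$, we apply the two-constants theorem in the rectangle $[1/8,4]\times[\tau-1,\tau+1]$, whose right side has harmonic measure at least $c$ at $s$. With \eqref{crude}, this gives the bound $\delta^cL^Ce^{C|\tau|}$. Hence, if $\Lambda$ is a sufficiently small constant multiple of $L$, then
\begin{equation}
\label{approx-product}
|\bar a_V\bar b_U-1|+|\bar a_U\bar b_V-1|\le\delta^c\quad\text{on }\Omega=\{\sigma\ge1/4,\ |s|\le\Lambda\}.
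\end{equation}

In the strip $1/4\le\sigma\le3/4$, truncation changes the numerator of $a_V$ by at most $CL\eta$. It changes that of $b_V$ by at most $\int_{t_V}^\infty t^{-5/4}\varphi_V(t)\dd t\le5\eta^{1/4}$, as we see by splitting the integral at $1/\eta$. Also, \eqref{crude} and \eqref{approx-product} bound $1/|\bar b_V|$ by $L^Ce^{C|\tau|}$ there. So \eqref{reflect} gives, after we decrease $\Lambda/L$ if necessary,
\begin{equation}
\label{approx-reflect}
\Big|\frac{\bar a_V(s)}{\bar b_V(1-s)}-1\Big|\le\delta^c,\qquad1/4\le\sigma\le3/4,\ |\tau|\le\Lambda-1 .
\end{equation}

\subsubsection{The logarithm is almost linear}

We claim that, for some real $\alpha=O(\log L)$,
\begin{equation}
\label{linear}
\log|\bar a_V(s)|=\alpha\sigma+O(L)\quad\text{on }\Omega .
\end{equation}
Let $\alpha$ be the slope of the chord of $\ell(\sigma)=\log\bar a_V(\sigma)$ over $[2,\Lambda]$. It is $O(\log L)$ because $2^{-\sigma}\le\E|\bar V|^\sigma\le(4L)^\sigma$. On $[2,\Lambda]$ the numerators of $\bar a_V$ and $\bar b_U$ are log-convex, and the logarithms of the denominators differ from their chords by $O(L)$. Hence each of $\ell$ and $\log\bar b_U=-\ell+O(1)$ exceeds its chord by at most $CL$. This proves \eqref{linear} on $[2,\Lambda]$.

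Next, $|\Gamma(x+iy)|\ge\Gamma(x)/\sqrt{\cosh\pi y}$ for $x\ge1/2$. Thus, for $\sigma\ge2$,
\[
|\bar a_V(s)|\le\bar a_V(\sigma)e^{C|\tau|},\qquad|\bar b_U(s)|\le\bar b_U(\sigma)e^{C|\tau|}.
\]
With \eqref{approx-product}, this proves \eqref{linear} for $\sigma\ge2$. For $\sigma\le2$ it follows from \eqref{crude} and \eqref{approx-product}. In the same way, $\log|\bar b_V(s)|=\tilde\alpha\sigma+O(L)$ on $\Omega$, with $\tilde\alpha=O(\log L)$.

Let $h_+(s)=\log\bar a_V(s)$ and $h_-(s)=\log\bar b_V(1-s)$ be the branches that are real on the real axis. They differ by $O(\delta^c)$ in the region of \eqref{approx-reflect}. Define
\[
h(s)=h_\pm(s)+\frac1{2\pi i}\int_{1/2-3i\Lambda/4}^{1/2+3i\Lambda/4}\frac{h_+(z)-h_-(z)}{z-s}\,\dd z,\qquad\pm(\sigma-1/2)>0 .
\]
The jump of the Cauchy integral cancels that of $h_\pm$, so $h$ is analytic in $|s|\le\Lambda/2$. It is real on the real axis. Bending the contour away from $s$ inside the strip shows that the integral is $O(L\delta^c)$.

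Thus $\re h(s)$ equals $\alpha\sigma+O(L)$ for $\sigma\ge0$, and $\tilde\alpha|\sigma|+O(L)$ for $\sigma\le0$. The mean value property on the circle $|s|=\Lambda/2$ forces $\alpha+\tilde\alpha=O(1)$. Hence $\re(h(s)-\alpha s)=O(L)$ in the whole disc, and the Borel--Carath\'eodory inequality gives
\[
|h''(s)|\le C/L,\qquad|s|\le\Lambda/4 .
\]

Since $\bar b_V(1)=1$ and $\bar a_V(1)=1+O(L\eta)$, both $h(0)$ and $h(1)$ are $O(\delta^c)$. Therefore $\varsigma^2:=e^{h(2)-h(0)}=1+O(1/L)$. The function $\Psi(z)=e^{h(2z)-h(0)}\varsigma^{-2z}$ satisfies
\begin{gather}
\Psi(0)=\Psi(1)=1,\qquad|\Psi(z)|\le e^{C(1+|z|^2)/L}\quad(|z|\le\Lambda/8),
\label{psi}\\
\E\bar V^{2k}=(1+O(\delta^c))\,\varsigma^{2k}\,\Psi(k)\,\E\xi^{2k}\qquad(0\le k\le\Lambda/8).
\label{moments}
\end{gather}

\subsubsection{From the symmetrized risk to the risk itself}

Centre $Y$ at a median. By \eqref{psi} and \eqref{moments}, $\E\bar V^{2k}\le(Ck)^k$ for $1\le k\le\Lambda/8$. Markov's inequality, with $k$ a small multiple of $L$, gives
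\[
\PP(|Y|>\sqrt L)\le2\PP(|V|>\sqrt L)\le e^{-cL}.
\]
Let $\bar Y=Y\mathbf 1\{|Y|\le\sqrt L\}$, $W=\bar Y-\bar Y'$ and $M(z)=\E e^{z\bar Y}$. Then $|W|\le2\sqrt L$ and $\PP(W\ne\bar V)\le e^{-cL}$. By the Cauchy--Schwarz inequality,
\[
\big|\E W^{2k}-\varsigma^{2k}\Psi(k)\E\xi^{2k}\big|\le e^{-cL}(CL)^k,\qquad k\le\Lambda/16 .
\]

Let $n$ be the integer part of a small multiple of $L$, and let $d_j$ be the $j$th forward difference of $\Psi$ at zero. Then $d_0=1$ and $d_1=0$. Cauchy's estimate on circles of radius $\sqrt{jL}$ and \eqref{psi} give
\[
|d_j|\le\sup_{[0,j]}|\Psi^{(j)}|\le j!\,\big(C/(jL)\big)^{j/2}\le1,\qquad2\le j\le n .
\]
The numbers $\sum_{j\le n}\binom kjd_j$ equal $\Psi(k)$ when $k\le n$, and are bounded by $2^k$ for all $k$.

Put $w=\varsigma^2z^2/2$, and let $|z|\le R_0=\epsilon\sqrt L$ with a sufficiently small constant $\epsilon$. Comparing power series, whose terms with $k>n$ contribute $O(e^{-cL})$, we obtain
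\[
M(z)M(-z)=\sum_{k\ge0}\frac{\E W^{2k}}{(2k)!}z^{2k}=e^w\sum_{j\le n}\frac{d_j}{j!}w^j+O(e^{-cL}),
\]
where $c$ does not depend on $\epsilon$. The bounds on $d_j$ now give
\begin{equation}
\label{mgf}
\big|M(z)M(-z)e^{-w}-1\big|\le e^{C|z|^4/L}-1+e^{-cL},\qquad|z|\le R_0 .
\end{equation}

Bound \eqref{mgf} shows that $|M(it)|\le2e^{-t^2/8}$ for real $|t|\le R_0$, and that $M$ has no zeros in $|z|\le cL^{1/4}$. By Jensen's formula, it also shows that $M$ has at most $Cr^4/L$ zeros in $|z|\le r$ when $r\le R_0/2$. The zeros $z_l$ in $|z|\le R_0/2$ therefore satisfy
\[
\sum_l|z_l|^{-3}\le CR_0/L\le C/\sqrt L .
\]

We use the following standard fact (Titchmarsh, 1986, Section 3.9, Lemma $\alpha$). If $f$ is analytic and $|f/f(0)|<e^A$ in $|z|\le r$, with $A>1$, then $f'(z)/f(z)-\sum(z-z_l)^{-1}=O(A/r)$ in $|z|\le r/4$, where the sum is over the zeros in $|z|\le r/2$. It applies to $M$ with $r=R_0$ and $A=L$. Differentiating twice and using Cauchy's estimate, we find that
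\[
|(\log M)'''(z)|\le C\sum_l|z_l|^{-3}+CL/R_0^3\le C/\sqrt L,\qquad|z|\le L^{1/6}.
\]

Let $\psi$ be the characteristic function of the normal law with the mean and variance of $\bar Y$. This variance is $\E W^2/2=1/2+o(1)$. We have shown that $|M(it)-\psi(t)|\le C|t|^3e^{-t^2/8}/\sqrt L$ for $|t|\le L^{1/6}$, and that both functions are $O(e^{-t^2/8})$ for $|t|\le R_0$. By Esseen's smoothing inequality (Petrov, 1975, Chapter V),
\[
\mathrm{dist}(\bar Y)\le C\int_{-R_0}^{R_0}\frac{|M(it)-\psi(t)|}{|t|}\,\dd t+\frac C{R_0}\le\frac C{\sqrt L}.
\]
Since $\PP(Y\ne\bar Y)\le e^{-cL}$, the upper bound follows.

\subsubsection{The lower bound}

For small $\kappa>0$, the function $\exp(-t^2/2-i\kappa t^3/3)$ is the Fourier transform of
\[
f(x)=\kappa^{-1/3}\exp\Big(\frac1{12\kappa^2}+\frac x{2\kappa}\Big)\operatorname{Ai}\Big(\kappa^{-1/3}\Big(x+\frac1{4\kappa}\Big)\Big),
\]
as we see by completing the cube in the inversion integral. The Airy function is bounded, and it is positive on $[0,\infty)$. Hence $f>0$ on $[-1/(4\kappa),\infty)$, and the integral of $(1+x^2)|f(x)|$ over the remaining half-line is $O(\epsilon_\kappa)$, where $\epsilon_\kappa=\exp(-1/(25\kappa^2))$.

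Let $Y_0$ have the density proportional to $f(x)\mathbf 1\{x\ge-1/(4\kappa)\}$, so that $\Var[Y_0]=1+O(\epsilon_\kappa)$. Let $Y=Y_0/\sqrt{\Var[Y_0]}$, and let $X$ be an independent standard normal variable.

The convolution of $f(x)$ and $f(-x)$ is exactly the $\mathcal N(0,2)$ density. So the law of $Y_0-Y_0'$ differs from $\mathcal N(0,2)$ by a signed measure $\mu$ with $\int(1+x^2)\,\dd|\mu|=O(\epsilon_\kappa)$. By \eqref{gini}, the Gini betas of $X$ and $Y$ in $S_\theta$ are therefore $\cos\theta+O(\epsilon_\kappa)$ and $\sin\theta+O(\epsilon_\kappa)$, uniformly in $\theta$. With $\kappa=1/(6\sqrt L)$, we conclude that $(X,Y)\in\mathcal C_\delta$.

On the other hand, Fourier inversion gives, uniformly in $x$,
\[
\PP(Y_0\le x)=\Phi(x)-\frac\kappa3(x^2-1)\gamma(x)+O(\kappa^2).
\]
Any normal distribution function within $O(\kappa)$ of $\Phi$ has the form $\Phi(x)+(c_1+c_2x)\gamma(x)+O(\kappa^2)$. Since $(x^2-1)\gamma(x)$ is not a linear combination of $\gamma(x)$ and $x\gamma(x)$, we have $\mathrm{dist}(Y)\ge c\kappa$. This completes the proof of Theorem \ref{thm-stable}. \hfill$\Box$

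\section{Summary}
\label{summary}

In a $k$-factor market of the form \eqref{market} with at least $k+2$ assets, the hypothesis that the classical and Gini betas agree in all portfolios is the hypothesis of joint normality. With one factor, the required number of assets cannot be reduced. For two independent risks, approximate agreement implies approximate normality at a logarithmic rate, which is optimal. We have not decided the case of $k+1$ assets when $k\ge2$. Our proofs rely on formula \eqref{gini}, and we make no claim about non-linear weight functions.

\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
Braverman, M.Sh. (1985). The characteristic properties of normal and stable distributions. Teoriya Veroyatnostei i ee Primeneniya, 30, 440--448.

\hang
Braverman, M.Sh. (1993). Remarks on characterization of normal and stable distributions. Journal of Theoretical Probability, 6.

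\hang
Braverman, M.Sh., Mallows, C.L. and Shepp, L.A. (1995). Characterization of probability law by absolute moments of its partial sums. Teoriya Veroyatnostei i ee Primeneniya, 40, 270--285.

\hang
Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. Mathematische Zeitschrift, 41, 405--414.

\hang
\textit{First absolute moments of partial sums do not characterize the Gaussian law} (2026). Preprint, arXiv:2612.20988.

\hang
Furman, E. and Zitikis, R. (2017). Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model. ASTIN Bulletin, 47, 919--942.

\hang
Gribkova, N. and Zitikis, R. (2017). Statistical foundations for assessing the difference between the classical and weighted-Gini betas. Mathematical Methods of Statistics, 26, 267--281.

\hang
Hedenmalm, H. (2012). Heisenberg's uncertainty principle in the sense of Beurling. Journal d'Analyse Math\'ematique, 118, 691--702.

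\hang
Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). Characterization Problems in Mathematical Statistics. Wiley, New York.

\hang
K\"all\'en, A. (1978). Isometric embedding of a smooth compact manifold with a metric of low regularity. Arkiv f\"or Matematik, 16, 29--50.

\hang
Maloshevskii, S.G. (1968). Sharpness of an estimate of N.A. Sapogov on the stability problem of Cram\'er's theorem. Theory of Probability and Its Applications, 13, 494--496.

\hang
Nash, J. (1954). $C^1$ isometric imbeddings. Annals of Mathematics, 60, 383--396.

\hang
Petrov, V.V. (1975). Sums of Independent Random Variables. Springer, New York.

\hang
Sapogov, N.A. (1951). The stability problem for a theorem of Cram\'er. Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 15, 205--218.

\hang
Shalit, H. and Yitzhaki, S. (1984). Mean-Gini, portfolio theory, and the pricing of risky assets. Journal of Finance, 39, 1449--1468.

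\hang
Titchmarsh, E.C. (1986). The Theory of the Riemann Zeta-Function. (Second Edition.) Oxford University Press, Oxford.

\end{document}
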